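\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ua}{\mathbb{U}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\bu}{\boldsymbol{u}}

\title{A Short Proof for Decentralized Q-Learning\\ in Continuous-Space Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Altabaa, Yongacoglu and Y\"uksel on decentralized Q-learning in general state spaces states that each agent learns the Q-function of a finite model of its environment, and that a fine enough model yields near-optimal replies. We give a short proof that uses neither stochastic approximation nor continuity of the model. Convergence of the Q-iterates reduces to the inequality $L\le\beta L$ for the limit superior $L$ of the error. One quantifier in the original statement must be corrected: we show by example that no single phase length need suffice for infinitely many exploration phases. We prove that one length suffices for any finite number of phases, and for all phases under uniform ergodicity.
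\end{abstract}

\section{Introduction}

In decentralized multi-agent reinforcement learning, several agents control a common state, and each must learn without seeing the actions of the others. An agent's environment changes whenever another agent changes its policy. One remedy is to divide time into \emph{exploration phases} and to allow policy changes only between phases \cite{AY}. Altabaa, Yongacoglu and Y\"uksel \cite{AYY} carried this method over to standard Borel state spaces by letting each agent quantize the state.

Their main result, \cite[Theorem 4.1]{AYY}, has two parts. First, after a long phase, each agent's Q-table is close with high probability to the optimal Q-function of a finite Markov decision problem (MDP). Second, there is a quantizer for which the greedy policies of this finite MDP are near-optimal replies to the other agents. Both parts are deduced from the theory of quantized Q-learning in \cite{KSY}. That theory combines a convergence theorem for partially observed MDPs with an approximation theorem for weakly continuous MDPs.

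In this paper, we prove both parts directly. The step sizes of the algorithm make every table entry an arithmetic mean of its past targets. By the law of large numbers, the limit superior of the error is then at most the discount factor times itself, so it is zero. For the second part, we group states according to their optimal Q-values and apply one contraction estimate. The only outside results used are Banach's fixed point theorem and textbook limit theorems for Markov chains and martingales.

Our statement is weaker than the printed one in one respect. In \cite{AYY}, a single threshold on the phase length is asserted to work for all phases $k\ge0$. Under the hypotheses given there, this is false. We prove it for $k\le K$, with $K$ arbitrary, which is the form needed in \cite[Proposition 5.2]{AYY}. In other respects our statement is stronger: both continuity hypotheses are dropped, and near-optimality holds uniformly on the whole state space.

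\subsection*{Contributions:}
\begin{itemize}
\item In Theorem~\ref{thm:main}, we derive the learning and near-optimality guarantees from two short lemmas, both proved here.
\item In Proposition~\ref{prop:uniform}, we obtain one threshold for all phases under uniform ergodicity. In Proposition~\ref{prop:counter}, we show that the hypotheses of \cite{AYY} do not give such a threshold.
\item In Proposition~\ref{prop:mesh}, we show that the same contraction estimate covers the small-diameter quantizers considered in \cite{AYY}, whenever the agent's environment is continuous.
\end{itemize}

\subsection*{Organization}
Section~\ref{sec:related} reviews earlier proofs and Section~\ref{sec:background} fixes the model. Section~\ref{sec:main} contains the theorem and its proof. Sections~\ref{sec:phases} and~\ref{sec:quantizers} examine the scope of the two parts of the theorem, and the proof does not depend on them.

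\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the supremum norm, $\mu(f)=\int f\,d\mu$, and $Pf(x)=\int f(x')P(x,dx')$. Bold symbols are joint quantities, and the superscript $-i$ refers to all agents other than $i$.

\section{Related Work}\label{sec:related}

The classical convergence proofs for Q-learning use stochastic approximation \cite{JJS,Tsi}. The elementary treatment of finite MDPs in \cite{RA} also takes one result from that theory. A quantized state is not Markov, so \cite{KSY} instead builds on the analysis of partially observed models in \cite{KY1}.

The simplest earlier proof we know that covers the present setting, and the closest to ours, is that of Kara and Y\"uksel \cite[Theorem 2.1]{KY2}. Recent work on discretized Q-learning continues to rely on it \cite{Kara}. They split the error into three auxiliary recursions. One is a running average of Bellman residuals, which vanishes by ergodicity. The sum of the other two is handled by a threshold argument with an enlarged contraction factor and a sequence of comparison recursions. The residuals in our Lemma~\ref{lem:learn}, and the use of ergodicity to average them, are theirs. Our simplification is to write the \emph{whole} iterate as a running average and take a limit superior, which removes the splitting, the threshold and the comparison recursions. We use boundedness of the costs, which is assumed in \cite{AYY} but not in \cite[Theorem 2.1]{KY2}.

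Near-optimality of finite models under weak continuity is due to \cite{SYL,KSY}. We use an older approach from state aggregation. Lemma~\ref{lem:agg} is known: bounds of this type appear in \cite{TVR}, and the same constant appears in \cite[Theorem 7]{Hut}. Quantizing by the values of the optimal Q-function is Hutter's extreme aggregation \cite[Section 6]{Hut}. This approach suits games because quantized opponents generally make an agent's environment discontinuous (see Section~\ref{sec:quantizers}).

It is also known that switching among stable Markov kernels can destroy stability. This is the concern behind the containment condition in adaptive Monte Carlo \cite{RR}, and it has been exhibited for online Q-learning in queueing models \cite{AFJP}. Proposition~\ref{prop:counter} is an instance of this effect in which the exploration phases are arbitrarily long.

\section{Background on Stochastic Games}\label{sec:background}

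There are $N$ agents and a standard Borel state space $\X$. Agent $i$ has a finite action set $\Ua^i$, a bounded measurable cost $c^i(x,\bu)$ and a discount factor $\beta^i\in[0,1)$. The initial state $x_0$ has a fixed law, and $x_{t+1}\sim\cT(\cdot\,|\,x_t,\bu_t)$. Agents randomize independently. A policy of agent $i$ may use the states so far and the agent's own past actions and costs. It is \emph{stationary} if it is a fixed kernel from the current state to $\Ua^i$.

Fix an agent $i$ and stationary policies $\bg^{-i}$ for the others, and drop the index $i$. Let $c_t=c(x_t,\bu_t)$, and let $J_x(\pi)=\E^\pi_x\sum_{t\ge0}\beta^tc_t$ be the cost of a policy $\pi$ against $\bg^{-i}$.

\begin{defn}
A policy $\pi$ is an \emph{$\eta$-best-reply} to $\bg^{-i}$ if $J_x(\pi)\le\inf_{\pi'}J_x(\pi')+\eta$ for every $x\in\X$, where the infimum is over all policies of the agent.
\end{defn}

The Bellman operator acts on bounded measurable functions on $\X\times\Ua$ by
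\[
(HQ)(x,u)=\sum_{\bu^{-i}}\bg^{-i}(\bu^{-i}|x)\Big[c(x,u,\bu^{-i})+\beta\int\min_vQ(x',v)\,\cT(dx'|x,u,\bu^{-i})\Big].
\]
Since $|\min_va_v-\min_vb_v|\le\max_v|a_v-b_v|$, it is a $\beta$-contraction. Let $Q^*$ be its fixed point, and put $V^*(x)=\min_uQ^*(x,u)$ and $G=Q^*-V^*\ge0$. Under any policy, $c_t+\beta V^*(x_{t+1})-V^*(x_t)$ has the same mean as $G(x_t,u_t)$. Multiplying by $\beta^t$ and summing gives
\begin{equation}\label{eq:loss}
J_x(\pi)-V^*(x)=\sum_{t\ge0}\beta^t\,\E^\pi_x\,G(x_t,u_t).
\end{equation}
In particular, $V^*(x)=\inf_\pi J_x(\pi)$.

We also need two standard facts about Markov chains. Suppose the state kernel $P_\bg$ under a stationary joint policy $\bg$ is positive Harris recurrent, with invariant probability $\mu_\bg$ and period $d$. Then, from every initial state $x$, the time averages of a bounded measurable $f$ converge almost surely to $\mu_\bg(f)$, and $d^{-1}\sum_{j=0}^{d-1}P_\bg^{md+j}(x,\cdot)\to\mu_\bg$ in total variation \cite[Theorems 17.1.7 and 13.3.4]{MT}.

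The first fact gives, for bounded measurable $\varphi$,
\begin{equation}\label{eq:lln}
\frac1t\sum_{s<t}\varphi(x_s,\bu_s,x_{s+1})\longrightarrow\E^\bg_{\mu_\bg}\varphi(x_0,\bu_0,x_1)\qquad\Pb^\bg_x\text{-a.s.}
\end{equation}
Indeed, each summand is a fixed bounded function of $x_s$ plus a bounded martingale difference, and averages of the latter vanish almost surely. Keeping one of the $d$ terms in the second fact gives, for measurable $f\colon\X\to[0,1]$,
\begin{equation}\label{eq:harris}
P_\bg^nf(x)\le d\,\mu_\bg(f)+r_n(x),
\end{equation}
where $r_n(x)\to0$ for each $x$, and $r_n$ does not depend on $f$. For finitely many $\bg$, we use the largest $d$ and $r_n$.

\section{Decentralized Q-Learning in the Continuous-Space Setting}\label{sec:main}

We first bound the loss caused by quantization, then analyze Q-learning along a single sequence of observations, and finally apply both results to the game.

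\subsection{Quantization of the State Space}

A \emph{quantizer} is a measurable map $q$ from $\X$ onto a finite set $\Y$, and its \emph{bins} are the sets $q^{-1}(y)$. A \emph{table} is a real function on $\Y\times\Ua$. We identify it with a function on $\X\times\Ua$ that is constant on bins. A \emph{weighting measure} is a probability $\mu$ that gives every bin positive mass. It defines the averaging operator
\[
(AQ)(x,u)=\frac1{\mu(B)}\int_BQ(x',u)\,\mu(dx'),\qquad B\text{ the bin containing }x.
\]
The finite approximation MDP of \cite{AYY} is obtained by averaging costs and transition probabilities over bins in this way. Its Bellman operator is therefore $AH$, and its optimal Q-function is the unique table satisfying
\begin{equation}\label{eq:fixed}
\hat Q=AH\hat Q.
\end{equation}
A policy $g\colon\Y\to\Ua$ is \emph{greedy} for $\hat Q$ if $g(y)$ minimizes $\hat Q(y,\cdot)$ for each $y$. We write $g(x)$ for $g(q(x))$.

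\begin{lemma}\label{lem:agg}
Suppose each $Q^*(\cdot,u)$ varies by at most $\omega$ on each bin. Then, for any weighting measure, every greedy policy $g$ for $\hat Q$ is a $2\omega/(1-\beta)^2$-best-reply.
\end{lemma}

\begin{proof}
Taking norms in
\begin{equation}\label{eq:split}
\hat Q-Q^*=A(H\hat Q-HQ^*)+(AQ^*-Q^*)
\end{equation}
gives $\|\hat Q-Q^*\|\le\beta\|\hat Q-Q^*\|+\omega$. Since $g(x)$ minimizes $\hat Q(x,\cdot)$,
\begin{equation}\label{eq:gap}
G(x,g(x))\le2\max_u|\hat Q(x,u)-Q^*(x,u)|.
\end{equation}
This is at most $2\omega/(1-\beta)$, and \eqref{eq:loss} completes the proof.
\end{proof}

\subsection{Single-Agent Q-Learning as Averaging}

This subsection involves no probability. Let $z_t=(y_t,u_t)$ be any sequence in $\Y\times\Ua$, let $c_t$ be a bounded real sequence, and let $n_t(z)=\#\{s<t:z_s=z\}$. At time $t$, Q-learning changes only the entry $z_t$:
\begin{equation}\label{eq:update}
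Q_{t+1}(z_t)=(1-\alpha_t)Q_t(z_t)+\alpha_t\Big(c_t+\beta\min_vQ_t(y_{t+1},v)\Big),\quad\alpha_t=\frac1{1+n_{t+1}(z_t)}.
\end{equation}

\begin{lemma}\label{lem:learn}
Let $\hat Q$ be a table, and put $\xi_t=c_t+\beta\min_v\hat Q(y_{t+1},v)-\hat Q(z_t)$. Suppose that, for every $z$,
\[
n_t(z)\to\infty\qquad\text{and}\qquad\sum_{s<t,\ z_s=z}\xi_s=o(n_t(z)).
\]
Then $D_t:=\sup_{Q_0\in\mathcal Q}\|Q_t-\hat Q\|\to0$ for any bounded set $\mathcal Q$ of initial tables.
\end{lemma}

\begin{proof}
The update preserves the ball $\|Q\|\le R$ whenever $R\ge\sup_t|c_t|/(1-\beta)$. Hence $L=\limsup_tD_t$ is finite. Multiplying \eqref{eq:update} by $1+n_{t+1}(z_t)$ and summing over the visits to $z$ gives
\[
(1+n_t(z))\,Q_t(z)=Q_0(z)+\sum_{s<t,\ z_s=z}\Big(c_s+\beta\min_vQ_s(y_{s+1},v)\Big).
\]
Each summand is within $\beta D_s$ of $\hat Q(z)+\xi_s$. Thus, for all $Q_0\in\mathcal Q$,
\[
|Q_t(z)-\hat Q(z)|\le\frac{D_0+\big|\sum_{s<t,\ z_s=z}\xi_s\big|}{1+n_t(z)}+\beta\,\frac{\sum_{s<t,\ z_s=z}D_s}{1+n_t(z)}.
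\]
The first fraction tends to $0$, and the second has limit superior at most $L$. As there are finitely many $z$, we get $L\le\beta L$, so $L=0$.
\end{proof}

\subsection{The Multi-Agent Algorithm and Its Guarantees}

Algorithm~\ref{alg:main} restates the algorithm of \cite{AYY}. Phase $k$ begins at time $t_k=T_0+\dots+T_{k-1}$, in the state where the previous phase ended. Tables and visit counts are indexed from the start of the current phase.

\begin{algorithm}[ht]
\caption{Quantized decentralized Q-learning \cite{AYY}, for agent $i$}\label{alg:main}
\textbf{Parameters:} a quantizer $q^i\colon\X\to\Y^i$, a compact set $\mathcal Q^i$ of tables, $\rho^i\in(0,1)$, $\delta^i>0$, common phase lengths $(T_k)$, and a baseline policy $\pi^i_0\colon\Y^i\to\Ua^i$.

\smallskip
\textbf{In phase} $k=0,1,2,\dots$:
\begin{enumerate}
\item Choose any $Q^i_0\in\mathcal Q^i$ and set the visit counts to zero.
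\item For $T_k$ steps, observe the quantized state $y$, play a uniformly random action with probability $\rho^i$ and $\pi^i_k(y)$ otherwise, and update by \eqref{eq:update}.
\item Call $\pi\colon\Y^i\to\Ua^i$ acceptable if $Q^i_{T_k}(y,\pi(y))\le\min_uQ^i_{T_k}(y,u)+\delta^i$ for all $y$. Set $\pi^i_{k+1}=\pi^i_k$ if $\pi^i_k$ is acceptable. Otherwise choose any acceptable $\pi^i_{k+1}$.
\end{enumerate}
\end{algorithm}

Let $\Gamma$ be the finite set of stationary joint policies obtained by perturbing joint baseline policies as in step 2. Let $\bg_k\in\Gamma$ be the one used in phase $k$.

\begin{assumption}\label{ass}
Under every $\bg\in\Gamma$:
\begin{enumerate}
\item the state process is positive Harris recurrent, with invariant probability $\mu_\bg$;
\item each agent $i$ almost surely visits every pair in $\Y^i\times\Ua^i$ infinitely often.
\end{enumerate}
\end{assumption}

With boundedness of the costs, this is \cite[Assumption 4.1]{AYY} without its continuity requirements. It implies that $\mu_\bg$ is a weighting measure. Indeed, if a bin $B$ were $\mu_\bg$-null, then $h(x)=\Pb^\bg_x[x_t\in B\text{ infinitely often}]$ would have $\mu_\bg(h)=0$. By \eqref{eq:harris}, $h=P_\bg^nh\le r_n\to0$, contradicting item 2.

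Let $\hat Q^i_\bg$ be agent $i$'s solution of \eqref{eq:fixed} against $\bg^{-i}$ with weighting measure $\mu_\bg$. This is the limit written $\hat Q^{*i}_{\boldsymbol\pi^{-i}_\rho}$ in \cite{AYY}, where the weighting measure is left implicit.

\begin{theorem}\label{thm:main}
\hphantom{~}
\begin{enumerate}
\item[(a)] Let Assumption~\ref{ass} hold and let all agents follow Algorithm~\ref{alg:main}. For every $\epsilon>0$ and $K<\infty$ there is a $\tilde T$, independent of the phase lengths, such that for all $i$ and all $k\le K$, $T_k\ge\tilde T$ implies
\begin{equation}\label{eq:main}
\Pb\Big[\big\|Q^i_{T_k}-\hat Q^i_{\bg_k}\big\|<\epsilon\Big]\ge1-\epsilon.
\end{equation}
\item[(b)] Fix $\eta>0$, an agent $i$, and the quantizers of the other agents. There is a quantizer $q^i$ such that, for every perturbed policy $\bg^{-i}$ of the others and every weighting measure, each greedy policy for $\hat Q$ is an $\eta$-best-reply to $\bg^{-i}$. The same holds for every refinement of $q^i$.
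\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose first that a fixed $\bg\in\Gamma$ is played forever from a state $x$. Fix an agent $i$ and write $\hat Q=\hat Q^i_\bg$. Take $z=(y,u)$, let $B$ be the bin of $y$, and let $p>0$ be the probability of playing $u$ at a state in $B$, which is the same throughout $B$. The conditional mean of $\xi_s$ given $(x_s,u^i_s)$ is $(H\hat Q-\hat Q)(x_s,u^i_s)$. So \eqref{eq:lln} and \eqref{eq:fixed} give, almost surely,
\[
\frac{n_t(z)}t\to p\,\mu_\bg(B)>0,\qquad
\frac1t\sum_{s<t,\ z_s=z}\xi_s\to p\int_B(H\hat Q-\hat Q)(x',u)\,\mu_\bg(dx')=0.
\]
By Lemma~\ref{lem:learn} with $\mathcal Q=\mathcal Q^i$, the agent's error $D^i_t$ tends to zero almost surely. (It is measurable because $Q_t$ is continuous in $Q_0$.) Therefore, for every $x$,
\[
f_T(x):=\max_{i,\,\bg}\ \Pb^\bg_x\Big[\sup_{t\ge T}D^i_t\ge\epsilon\Big]\downarrow0\qquad\text{as }T\to\infty.
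\]
In the algorithm, condition on the history at the start of phase $k$, including $\bg_k$ and the initial tables. This gives
\begin{equation}\label{eq:fail}
\Pb\Big[\big\|Q^i_{T_k}-\hat Q^i_{\bg_k}\big\|\ge\epsilon\Big]\le\E f_T(x_{t_k})\qquad\text{whenever }T_k\ge T,
\end{equation}
and the right side tends to $0$ by dominated convergence.

It remains to make this bound independent of the earlier phase lengths. Put $Sf=\max_\bg\sup_{n\ge0}P^n_\bg f\ge f$. Conditioning on one phase at a time gives $\E f_T(x_{t_k})\le\E\,(S^Kf_T)(x_0)$ for all $k\le K$. If $1\ge h_T\downarrow0$ pointwise, then $Sh_T\downarrow0$ pointwise. To see this, use dominated convergence for $n<m$ and \eqref{eq:harris} for $n\ge m$, which gives $\lim_TSh_T(x)\le\sup_{n\ge m}r_n(x)$ for every $m$. Hence $S^Kf_T\downarrow0$, and we choose $\tilde T$ with $\E\,(S^Kf_{\tilde T})(x_0)\le\epsilon$.

(b) There are finitely many $\bg^{-i}$. Their optimal Q-functions $Q^*_{\bg^{-i}}$ are bounded and measurable, and do not depend on $q^i$. With $\omega=\eta(1-\beta^i)^2/2$, the map
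\[
q^i(x)=\Big(\big\lfloor Q^*_{\bg^{-i}}(x,u)/\omega\big\rfloor\Big)_{\bg^{-i},\,u}
\]
takes finitely many values, so it is a quantizer. Lemma~\ref{lem:agg} applies to it and to each of its refinements.
\end{proof}

\begin{remark}
Apply part (a) with $K=k$ and with $\epsilon2^{-k-1}/N$ in place of $\epsilon$. This gives deterministic thresholds $\tilde T_k$ such that, if $T_k\ge\tilde T_k$ for all $k$, then with probability at least $1-\epsilon$ every agent's error is below $\epsilon$ at the end of every phase.
\end{remark}

\section{Policy-Updating Dynamics and Uniformity over Phases}\label{sec:phases}

We now ask when one may take $K=\infty$, as in the statement printed in \cite{AYY}. By \eqref{eq:fail}, the only obstacle is that policy changes may carry the state to regions from which learning is slow.

\subsection{One Threshold for All Phases}

\begin{prop}\label{prop:uniform}
In Theorem~\ref{thm:main}(a), suppose also that \eqref{eq:harris} holds with $\|r_n\|\to0$. Then for every $\epsilon>0$ there is a $\tilde T$ such that, if all phase lengths are at least $\tilde T$, \eqref{eq:main} holds for all $k\ge0$.
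\end{prop}

\begin{proof}
Let all phase lengths be at least $T$. For $k\ge1$, applying \eqref{eq:harris} to phase $k-1$ gives
\[
\E f_T(x_{t_k})\le d\max_\bg\mu_\bg(f_T)+\sup_{n\ge T}\|r_n\|.
\]
This bound does not depend on $k$. It tends to $0$, as does $\E f_T(x_0)$, and we conclude by \eqref{eq:fail}.
\end{proof}

The extra hypothesis holds if $\X$ is finite or if every $P_\bg$ is uniformly ergodic. The game simulated in \cite[Section 7]{AYY} is uniformly ergodic, since from any state it is at state $1$ after ten steps with probability bounded away from zero.

\subsection{A Game with No Uniform Threshold}

\begin{prop}\label{prop:counter}
There is an instance of Algorithm~\ref{alg:main} with two agents, constant costs and a weakly continuous kernel, satisfying Assumption~\ref{ass}, such that for every constant phase length $T\ge2$,
\[
\Pb\Big[\big\|Q^2_{T_k}-\hat Q^2_{\bg_k}\big\|\ge1\Big]\to1\qquad\text{as }k\to\infty.
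\]
There are also phase lengths $T_k\to\infty$ for which this probability has limit superior $1$.
\end{prop}

The state will be a walk in a cone, sent back to the origin whenever it exits. Each fixed policy drifts out of the cone, but the drifts cancel when the policies alternate.

\begin{proof}
Let $\X=\{(n,s)\in\mathbb Z^2:n\ge0,\ |s|\le1+n/4\}$ and $o=(0,0)$. Agent 1 chooses $u\in\{-1,1\}$. The state moves from $(n,s)$ to $(n+1,s+u)$ if that point is in $\X$, and to $o$ otherwise. Agent 1 has a single bin, and $\rho^1=\delta^1=1/2$. Agent 2 has a single action and the two bins $\{o\}$ and $\X\setminus\{o\}$. All costs equal $1$, all tables are reset to $0$, and the discount factors are arbitrary.

\emph{The hypotheses hold.} The kernel is weakly continuous because $\X$ is discrete. Under a fixed $\bg\in\Gamma$, the actions $u_t$ are i.i.d.\ with mean $1/2$ or $-1/2$. Avoiding $o$ for $m$ steps from $(n,s)$ requires $|s+u_0+\dots+u_{m-1}|\le1+(n+m)/4$. By Hoeffding's inequality, the probability of this decays exponentially in $m$. So the return time to $o$ has finite mean from every state, and the chain is positive Harris recurrent. The chain leaves $o$ after each visit, so item 2 of Assumption~\ref{ass} also holds.

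\emph{Under the algorithm, the actions have no drift.} Let $W_t$ consist of agent 1's current baseline and its actions in the current phase up to and including $u_t$. Agent 1's table depends only on these actions, so $W_t$ is a finite Markov chain. Its transition law is invariant under reversing all signs. If the baseline action is played throughout a phase, its entry ends at $T/(T+1)>1/2$ while the other entry stays at $0$, and the baseline switches. Every action sequence has positive probability, so $W_t$ is irreducible. Its stationary law is therefore symmetric, and the averages of $u_t$ tend to $0$ almost surely from each of its finitely many states. Hence there is an integer $\ell\ge1$ such that, given any history up to and including $u_t$,
\begin{equation}\label{eq:cone}
|u_{t+1}+\dots+u_{t+m}|\le\ell+m/4\quad\text{for all }m\ge1
\end{equation}
with conditional probability at least $1/2$.

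\emph{The state escapes.} At each visit to $o$, the next $4\ell$ actions are $+1,-1,\dots,+1,-1$ with conditional probability at least $4^{-4\ell}$. They lead to $(4\ell,0)$, and from there \eqref{eq:cone} prevents any return. Each visit is thus the last with conditional probability at least $4^{-4\ell}/2$, so $o$ is visited finitely often almost surely. In every phase after the last visit, agent 2's entry for $\{o\}$ stays at $0$, whereas $\hat Q^i_\bg\equiv1/(1-\beta^i)\ge1$ for both agents. This proves the first claim.

The argument applies from any initial state and baseline. For the second claim, use the lengths $T=2,3,\dots$ in turn, each for enough phases that the failure probability in the last of them exceeds $1-1/T$.
\end{proof}

\section{Choice of Quantizer}\label{sec:quantizers}

Like the second part of \cite[Theorem 4.1]{AYY}, Theorem~\ref{thm:main}(b) asserts that a good quantizer exists. Here we compare our quantizer with the geometric ones used in \cite{AYY}, and then relate it to Assumption~\ref{ass}.

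\subsection{Bins of Small Diameter}

The proof in \cite{AYY} lets the bin diameters shrink, and treats the agent's environment as continuous because $c^i$ and $\cT$ are. But $\bg^{-i}$ can jump at the boundaries of the other agents' bins, and then small diameters are not enough.

For example, let the states be i.i.d.\ uniform on $[0,1]$, let both agents have actions $\{0,1\}$, and let $c^1=|u^1-u^2|$. Give agent 2 the baseline $\mathbf 1\{x\ge1/3\}$ and experimentation probability $1/2$. Then $G(x,u)=1/2$ whenever $u\ne\mathbf 1\{x\ge1/3\}$. By \eqref{eq:loss}, a policy that is constant on the intervals of a dyadic partition loses at least $1/2$ at some state, however fine the partition.

When the environment does have a continuous cost and a weakly continuous kernel, $H$ preserves continuity, so $Q^*$ is continuous. In that case the proof of Lemma~\ref{lem:agg} also gives the convergence on compact sets that \cite{AYY} takes from \cite{KSY}. We only change the norm, in the spirit of the relaxed limits of \cite{BS}.

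\begin{prop}\label{prop:mesh}
Let $\X$ be a Borel subset of a Polish space, let $\cT$ be weakly continuous, and let $Q^*$ be continuous. Let $q_m$ be quantizers such that, for each compact $C\subset\X$, the largest diameter of a bin meeting $C$ tends to $0$. For any weighting measures, the resulting greedy policies $g_m$ satisfy $J_x(g_m)\to V^*(x)$ uniformly on compact sets.
\end{prop}

\begin{proof}
For a uniformly bounded sequence of measurable functions $h_m$, define the seminorm
\[
[h_m]=\sup_{C\text{ compact}}\ \limsup_{m\to\infty}\ \sup_{x\in C,\ u}|h_m(x,u)|.
\]
By sequential compactness, it equals the supremum of $\limsup_m\max_u|h_m(x_m,u)|$ over all sequences $x_m$ that converge in $\X$.

Let $x_m\to x$. Any points $x'_m$ with $q_m(x'_m)=q_m(x_m)$ also converge to $x$. So the averaging operators $A_m$ satisfy $[A_mh_m]\le[h_m]$ and $[A_mQ^*-Q^*]=0$. For each $\bu$, the measures $\cT(\cdot|x_m,\bu)$ converge weakly, and a weakly convergent sequence of probabilities on such a space is uniformly tight \cite[Section 11.5]{Dud}. So integration against $\cT$ does not increase the seminorm either.

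Now \eqref{eq:split} gives $[\hat Q_m-Q^*]\le\beta[\hat Q_m-Q^*]$, whence $[\hat Q_m-Q^*]=0$. By \eqref{eq:gap}, the functions $G(x,g_m(x))$ have seminorm zero, and hence so does each term of the series \eqref{eq:loss} with $\pi=g_m$. That series converges uniformly in $x$ and $m$, which proves the claim.
\end{proof}

\subsection{Bins That Are Not Visited}

To use both parts of the theorem together, here as in \cite{AYY}, Assumption~\ref{ass} must hold for the chosen quantizer. Suppose it holds for the original quantizers and item 1 holds for every choice of $q^i$. Then item 2 can be arranged at the cost of a null set of initial states.

Each $P_\bg$ mixes the kernels $\cT(\cdot|x,\bu)$ with positive weights, so the sets reachable from a given state do not depend on $\bg$. By invariance and \eqref{eq:lln}, a set has positive $\mu_\bg$-measure exactly when it is reachable from every state. Thus all $\mu_\bg$ have the same null sets. Let $Z$ be the union of the null bins of the quantizer in Theorem~\ref{thm:main}(b), and let $\X_0$ consist of the states outside $Z$ from which $Z$ is not reachable. Then $\X_0$ has full measure and is absorbing under every joint action.

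Merge $Z$ into one of the other bins. Every bin now has positive measure, so item 2 holds by \eqref{eq:lln}. Lemma~\ref{lem:agg}, applied to the game on $\X_0$, shows that greedy policies for $\hat Q^i_\bg$ lose at most $\eta$ from every state of $\X_0$. Some exceptional set is unavoidable: if all transitions lead to one absorbing state, item 2 permits only a single bin.

\section{Conclusion}

We derived the guarantees for quantized decentralized Q-learning from two contraction estimates, one for averages over visits and one for averages over bins. Neither requires continuity. Positive Harris recurrence gives a common phase length for any finite number of phases. A common length for all phases requires a further hypothesis, and uniform ergodicity is sufficient.

\begin{thebibliography}{99}

\bibitem{AYY} A.~Altabaa, B.~Yongacoglu and S.~Y\"uksel. Decentralized multi-agent reinforcement learning for continuous-space stochastic games. arXiv:2303.13539, 2023.

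\bibitem{AY} G.~Arslan and S.~Y\"uksel. Decentralized Q-learning for stochastic teams and games. \emph{IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem{AFJP} U.~Ayesta, S.~Foss, M.~Jonckheere and V.~Puricelli. On the instability of local learning algorithms: Q-learning can fail in infinite state spaces. arXiv:2510.25572, 2025.

\bibitem{BS} G.~Barles and P.~E.~Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Analysis}, 4, 1991.

\bibitem{Dud} R.~M.~Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem{Hut} M.~Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

\bibitem{JJS} T.~Jaakkola, M.~I.~Jordan and S.~P.~Singh. On the convergence of stochastic iterative dynamic programming algorithms. \emph{Neural Computation}, 6, 1994.

\bibitem{Kara} A.~D.~Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

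\bibitem{KSY} A.~D.~Kara, N.~Saldi and S.~Y\"uksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2111.06781.

\bibitem{KY1} A.~D.~Kara and S.~Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. arXiv:2103.12158, 2021.

\bibitem{KY2} A.~D.~Kara and S.~Y\"uksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, version of March 2024.

\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{RA} M.~T.~Regehr and A.~Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

\bibitem{RR} G.~O.~Roberts and J.~S.~Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. \emph{Journal of Applied Probability}, 44, 2007.

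\bibitem{SYL} N.~Saldi, S.~Y\"uksel and T.~Linder. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. \emph{Mathematics of Operations Research}, 42, 2017.

\bibitem{Tsi} J.~N.~Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine Learning}, 16, 1994.

\bibitem{TVR} J.~N.~Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.

\end{thebibliography}

\end{document}
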